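\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\dom}{\operatorname{dom}}

\title{The First Eigenvalue Bounds the Optimal Overshoot of Constant-Coefficient Reaction--Diffusion PDEs under Full Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much geometry can cost in the boundary stabilization of $u_t=\eps\Delta u+\lambda u$, with constant coefficients and Dirichlet actuation on the whole boundary. The cost is the overshoot, the prefactor of the $L^2$ decay estimate at a prescribed rate $c$. Embedding the plant in a ball guarantees a prefactor that grows at least exponentially with the radius. We show that no containing shape is needed. Let $\mu=(\lambda+c)/\eps$ and let $\lambda_1$ be the first Dirichlet eigenvalue. Every bounded Lipschitz domain in $\R^n$, $n\ge2$, admits a static state feedback with overshoot at most $\exp(C_n\mu/\lambda_1)$, where $C_n$ depends only on the dimension. The exponent has the optimal order: on suitably perforated domains, no control does better than a constant times $\exp(\mu/(9\lambda_1))$. On convex domains and on simply connected planar domains, the optimal exponent is instead of order $r\sqrt\mu$ when this number is large, where $r$ is the inradius. The same overshoot bounds hold for periodic output feedback from the boundary flux. The main tool is a new propagation-of-smallness inequality for harmonic gradients that requires only a lower bound on $\lambda_1$. The feedback laws are not closed-form.
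\end{abstract}

\section{Introduction}\label{sec:intro}

Boundary feedback can make an unstable reaction-diffusion equation decay at any rate. In several space dimensions this is achieved by backstepping on balls~\cite{nball} and on graph-monotone domains~\cite{belhadjoudja}, and by spectral designs on general domains~\cite{lmp,boulard-hayat}. For the plant $u_t=\eps\Delta u+\lambda u$ on $\Om$, the outcome is an estimate
\begin{equation}\label{eq:decay}
\|u(t)\|_{L^2(\Om)}\le M e^{-ct}\|u_0\|_{L^2(\Om)},\qquad t\ge0.
\end{equation}
Since the rate $c$ is free, the difficulty of a plant is expressed by the \emph{overshoot} $M$. It bounds the transient and gives a margin against model error. Quantitative stabilization theory studies how $M$ grows with $c$ on a fixed domain~\cite{xxz}. Much less is known about its dependence on the domain.

The target-domain method of Vazquez~\cite{vazquez}, which develops an idea from~\cite{vazquez-ext}, gives an answer that is uniform in the shape. A fully actuated Lipschitz domain is placed in a ball of radius $R$, the gap is filled with a simulated PDE, and the plant inherits the overshoot of the ball. With $\mu=(\lambda+c)/\eps$, that constant grows at least exponentially in $R\sqrt\mu$ (Proposition~\ref{prop:inradius} below). The guarantee therefore deteriorates on a long winding channel or a large porous body, even if the plant is only mildly unstable. The search for targets that fit the plant more tightly is left open in~\cite{vazquez}. Behind it lies a basic question: which geometric quantity really limits the overshoot?

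We show that the first Dirichlet eigenvalue $\lambda_1=\lambda_1(\Om)$ suffices. For constant coefficients and Dirichlet actuation on all of $\partial\Om$, every bounded Lipschitz domain in $\R^n$ admits a static feedback satisfying \eqref{eq:decay} with
\begin{equation}\label{eq:headline}
M\le \exp\Bigl(C_n\,\frac{\mu}{\lambda_1}\Bigr)
=\exp\Bigl(C_n\,\frac{\lambda+c}{\eps\lambda_1}\Bigr).
\end{equation}
The uncontrolled plant decays at rate $c$ exactly when $\mu/\lambda_1\le1$. Thus the factor by which the plant exceeds its stability threshold bounds the cost of stabilizing it. Diameter, volume, topology and Lipschitz character play no further role.

\emph{Two regimes.} Intervals and balls suggest that the exponent should be $\sqrt{\mu/\lambda_1}$. This is false in every dimension $n\ge2$: the linear exponent in \eqref{eq:headline} is attained on domains with many very small holes. A square-root law does hold when the complement of $\Om$ contains, near every point, a piece at least as large as a hypersurface. On convex domains and simply connected planar domains, the relevant length is the inradius $r$. Table~\ref{tab:results} collects the results.

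\begin{table}[t]
\caption{Optimal overshoot for constant coefficients and full Dirichlet actuation of bounded Lipschitz domains.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
Domains & Bound on $\log M$ & Order attained on \\
\midrule
All & $C_n\,\mu/\lambda_1$ & perforated cubes \\
Convex & $C_n(1+r\sqrt\mu)$ & every domain \\
Planar, simply connected & $C(1+r\sqrt\mu)$ & every domain \\
All with $r\sqrt\mu\le4$ & none exists & --- \\
\bottomrule
\end{tabular}
\end{table}

\emph{Relation to geometric bounds on the control cost.} Miller~\cite{miller} bounded the cost of fast null controls from below by the largest distance to the control region, and from above by the longest ray that avoids it. The lower bound holds in great generality~\cite{bht}, but Laurent and L\'eautaud~\cite{laurent-leautaud} showed that the distance gives no general upper bound. If the complement of $\Om$ fills a fixed fraction of the volume of every ball of a given radius, uniform bounds follow by restriction from the theory of thick control sets in $\R^n$~\cite{egidi-veselic,wwzz}. That theory gives no uniform bound for thin slits or small holes, whose volume can be arbitrarily small. We know of no earlier bound in terms of $\lambda_1$ alone.

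\emph{Relation to propagation of smallness.} We pass from the heat equation to harmonic functions of one more variable, following Lebeau and Robbiano~\cite{lebeau-robbiano}. Logunov and Malinnikova~\cite{logunov-malinnikova} proved that smallness of a harmonic gradient propagates from sets of codimension slightly above one, and Burq and Moyano~\cite{burq-moyano} applied this to heat control. Foster and Gallegos~\cite{foster-gallegos} reached every codimension below two. A lower bound on $\lambda_1$ only provides capacity, which corresponds to the excluded codimension two. We prove that smallness still propagates there, down to a threshold that is exponentially small in $\lambda_1$. The proof counts zeros on two-dimensional slices by B\'ezout's theorem, a device known from the study of singular sets~\cite{han-hardt-lin}. The threshold is the source of the linear exponent in \eqref{eq:headline}.

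\emph{What is uniform and what is computed.} Our state feedback needs neither a virtual PDE nor a flux sensor. Unlike the gains of~\cite{vazquez}, it is not closed-form: it is built from a least-squares problem and a Gramian. The bound \eqref{eq:headline} also covers the gain, provided that a boundary input is measured by the $L^2(\Om)$ norm of its harmonic extension. We claim no uniform bound for the input in $L^2(\partial\Om)$, or for the estimator used in output feedback.

\emph{Contributions.} For the plant class above, we prove the universal bound \eqref{eq:headline} (Theorem~\ref{thm:main}) and the optimality of its exponent against arbitrary controls (Theorem~\ref{thm:sharp}). We identify the inradius regime (Theorem~\ref{thm:thick} and Corollary~\ref{cor:inradius}), and we carry both upper bounds over to output feedback (Theorem~\ref{thm:output}).

\emph{Organization.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:smallness} proves the propagation inequalities, and Section~\ref{sec:feedback} converts them into feedback laws. Section~\ref{sec:output} treats output feedback. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusions} lists open questions.

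\section{The Plant and Its Optimal Overshoot}\label{sec:setting}

Let $n\ge2$, let $\eps,\lambda,c$ be positive constants, and put $\mu=(\lambda+c)/\eps$. Unlabeled norms and inner products are those of $L^2$. For an open set $D$, $\lambda_1(D)$ is the infimum of $\|\nabla g\|^2/\|g\|^2$ over $H^1_0(D)\setminus\{0\}$. The letter $C$ denotes constants that may change from line to line. They depend only on $n$ and on the parameters named in the statement being proved.

\subsection{The plant}

On a bounded Lipschitz domain $\Om\subset\R^n$, consider
\begin{equation}\label{eq:plant}
u_t=\eps\Delta u+\lambda u\ \text{ in }\Om,\qquad u=U\ \text{ on }\partial\Om .
\end{equation}
Replacing $u(t)$ by $e^{ct/\eps}u(t/\eps)$, and likewise $U$, turns \eqref{eq:plant} and \eqref{eq:decay} into
\begin{gather}
u_t=\Delta u+\mu u\ \text{ in }\Om,\qquad u=U\ \text{ on }\partial\Om,\label{eq:normal}\\
\|u(t)\|\le M\|u_0\|,\qquad t\ge0.\label{eq:bounded}
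\end{gather}
All proofs use this form. The overshoot is unchanged by the rescaling $(\Om,\mu)\mapsto(\Om/\rho,\rho^2\mu)$, which multiplies $\lambda_1$ by $\rho^2$.

Let $A=\Delta$ be the Dirichlet Laplacian on $L^2(\Om)$ and let $\Bop\phi=-\partial_\nu\phi$. By the Rellich--Ne\v{c}as estimate, $\Bop$ is bounded from $\dom A$ to $L^2(\partial\Om)$~\cite[Thm.~4.24]{mclean}. A solution of \eqref{eq:normal} is a function $u\in C([0,\infty);L^2(\Om))$ such that, for every $\phi\in\dom A$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\langle u,\phi\rangle=\langle u,(A+\mu)\phi\rangle+\langle U,\Bop\phi\rangle .
\end{equation}
The harmonic extension $\Hop U\in L^2(\Om)$ is defined by $\langle\Hop U,A\phi\rangle=-\langle U,\Bop\phi\rangle$.

A \emph{static feedback} is a law $U=Fu$ with $F:L^2(\Om)\to L^2(\partial\Om)$ linear and compact. Then $F^*\Bop$ is $A$-compact, so
\begin{equation}\label{eq:adjoint}
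A_F=A+\mu+F^*\Bop,\qquad \dom A_F=\dom A,
\end{equation}
generates an analytic semigroup~\cite[Sec.~III.2]{engel-nagel}. The closed loop has the unique solution $u(t)=(e^{tA_F})^*u_0$~\cite{ball}. A feedback that gives \eqref{eq:bounded} for some $\mu$ also gives it for all smaller $\mu$.

\begin{definition}[Optimal overshoot]\label{def:overshoot}
$M^*(\Om,\mu)$ is the infimum of the constants $M$ in \eqref{eq:bounded} over all static feedbacks. $M_*(\Om,\mu)$ is the infimum of the constants $M$ with the following property: every $u_0\in L^2(\Om)$ is the initial value of some $u\in C([0,\infty);L^2(\Om))$ that satisfies \eqref{eq:bounded} and solves $u_t=\Delta u+\mu u$ in distributions.
\end{definition}

Clearly $1\le M_*\le M^*$. No boundary condition enters $M_*$, so a lower bound for it applies to every controller, including nonlinear and dynamic ones.

\subsection{A tight target domain}

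Our target domain is a slight enlargement of the plant's own domain.

\begin{lemma}\label{lem:collar}
There is a bijection $\Psi$ of $\R^n$, with $\Psi$ and $\Psi^{-1}$ both $2$-Lipschitz, such that $D=\Psi(\Om)$ contains $\overline\Om$. Moreover, $\lambda_1(D)\ge 4^{-n-1}\lambda_1(\Om)$.
\end{lemma}

\begin{proof}
Cover $\partial\Om$ by finitely many Lipschitz charts with inward vertical directions $e_i$. Let $\zeta_i\ge0$ be smooth, compactly supported in these charts, with sum one on $\partial\Om$. Within the $i$th chart, a short nonzero step along $e_i$ takes $\overline\Om$ into $\Om$. Hence, for small $a>0$, the map $x\mapsto x+a\sum_i\zeta_i(x)e_i$ takes $\overline\Om$ into $\Om$. It is $C^1$-close to the identity, and we let $\Psi$ be its inverse. The eigenvalue bound follows by changing variables in the Rayleigh quotient.
\end{proof}

\subsection{Known inequalities}

Write $\Cont^k(E)$ for the Hausdorff content of $E$, the infimum of $\sum_j(\operatorname{diam}E_j)^k$ over countable covers. The symbols $B_a$ denote concentric balls of radius $a$ in $\R^{n+1}$. We use three published results.

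\emph{(R) Remez inequality}~\cite{brudnyi-ganzburg}. Let $q$ be a polynomial of degree at most $N$, and let $E\subset B_1$ satisfy $|E|\ge(1-\eta)|B_1|$ with $0<\eta<1$. With $T_N$ the Chebyshev polynomial,
\[
\sup_{B_1}|q|\le T_N\Bigl(\frac{1+\eta^{1/(n+1)}}{1-\eta^{1/(n+1)}}\Bigr)\sup_E|q| .
\]
In particular, there is $\eta_n>0$ for which the factor is at most $e^{N/4}$ for all $N$.

\emph{(T) Trace inequality}~\cite{meyers-ziemer}. If a measure $\pi$ on $\R^{n+1}$ gives mass at most $\Lambda a^n$ to every ball of radius $a$, then $\int|g|\,d\pi\le C\Lambda\|\nabla g\|_{L^1}$ for all $g\in C_c^\infty(\R^{n+1})$.

\emph{(LM) Gradient propagation}~\cite[Thm.~5.1]{logunov-malinnikova}. For every $m>0$ there are $C$ and $\theta\in(0,1)$, depending only on $n$ and $m$, such that
\[
\sup_{B_1}|\nabla h|\le C\Bigl(\sup_E|\nabla h|\Bigr)^{\theta}\Bigl(\sup_{B_4}|\nabla h|\Bigr)^{1-\theta}
\]
whenever $h$ is harmonic in $B_4$, $E\subset B_2$ and $\Cont^n(E)\ge m$.

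Of these, the proof of \eqref{eq:headline} uses only (R).

\section{Propagation of Smallness}\label{sec:smallness}

Let $D\subset\R^n$ be open, and center the balls $B_a$ at a point of $\R^n\times\{0\}$. The size of $\nabla h$ outside the cylinder $D\times\R$ is measured by
\begin{equation}\label{eq:defect}
d(h)=\inf_{\psi\in C_c^\infty(D\times\R)}\|\nabla(h-\psi)\|_{H^1(B_2)} .
\end{equation}

\begin{definition}\label{def:ps}
The set $D$ \emph{propagates smallness at depth $\tau>0$}, with constants $K\ge1$ and $\theta\in(0,1]$, if
\begin{equation}\label{eq:ps}
\|\nabla h\|_{L^2(B_1)}\le Ke^{-\theta\tau}\|\nabla h\|_{L^2(B_8)}+e^{\tau}d(h)
\end{equation}
for every center in $\R^n\times\{0\}$ and every real harmonic $h\in H^1(B_8)$.
\end{definition}

The inequality is homogeneous, and it is trivial when $e^\tau d(h)\ge\|\nabla h\|_{L^2(B_8)}$. To prove it, we may therefore assume
\begin{equation}\label{eq:ps-normal}
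\|\nabla h\|_{L^2(B_8)}=1,\qquad \|\nabla(h-\psi)\|_{H^1(B_2)}\le e^{-\tau}
\end{equation}
for some $\psi\in C_c^\infty(D\times\R)$, and show that $\|\nabla h\|_{L^2(B_1)}\le Ke^{-\theta\tau}$.

\subsection{A logarithmic energy bound}

\begin{lemma}\label{lem:energy}
Let $p$ be a real harmonic polynomial on $\R^{n+1}$ of degree at most $N$, with $|\nabla p|\le b$ on $B_2$. For every $\delta>0$,
\begin{equation}\label{eq:energy}
\int_{B_2}\frac{|\nabla^2p|^2}{\delta^2+|\nabla p|^2}\le CN^2\log\Bigl(1+\frac{b^2}{\delta^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write partial derivatives as subscripts. Since $\Delta p=0$,
\[
|\nabla^2p|^2=|\nabla^2p|^2-(\Delta p)^2=-2\sum_{i<j}J_{ij},
\]
where $J_{ij}=p_{ii}p_{jj}-p_{ij}^2$. Fix $i<j$ and freeze the other coordinates. On the resulting plane, $J_{ij}$ is the Jacobian of the polynomial map $(x_i,x_j)\mapsto(p_i,p_j)$. By B\'ezout's theorem, each value has at most $N^2$ preimages at which $J_{ij}\ne0$. The area formula on the slice of $B_2$ gives
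\[
\int\frac{|J_{ij}|\,dx_i\,dx_j}{\delta^2+p_i^2+p_j^2}
\le N^2\int_{\{\xi\in\R^2:\,|\xi|\le b\}}\frac{d\xi}{\delta^2+|\xi|^2}.
\]
The last integral is a constant times $\log(1+b^2/\delta^2)$. Use $p_i^2+p_j^2\le|\nabla p|^2$, integrate in the frozen coordinates, and sum over $i<j$.
\end{proof}

\subsection{Propagation from the first eigenvalue}

\begin{proposition}\label{prop:gap}
There are $K$ and $\theta$, depending only on $n$, such that every open set $D\subset\R^n$ propagates smallness at every depth $\tau\le\lambda_1(D)$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:ps-normal}. Let $\kappa\in(0,1)$ be a dimensional constant, fixed below, and put $N=\lfloor\kappa\tau\rfloor$. The constants $C$ in this proof do not depend on $\kappa$. We may assume $N\ge\kappa^{-1/2}$. Otherwise $\tau$ is bounded in terms of $\kappa$, and it suffices to enlarge $K$.

Expand $h=\sum_kh_k$ in homogeneous harmonic polynomials about the center. The gradients $\nabla h_k$ are orthogonal in $L^2(B_8)$, so each has norm at most one. Interior estimates bound $\nabla h_k$ and $\nabla^2h_k$ by $C$ on $B_7$. By homogeneity they are bounded by $C(2/7)^k$ on $B_2$. Since $2/7<e^{-1}$, the harmonic polynomial $p=\sum_{k\le N}h_k$ satisfies
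\begin{equation}\label{eq:taylor}
\|\nabla(h-p)\|_{C^1(\overline B_2)}\le Ce^{-N},\qquad \sup_{B_2}|\nabla p|\le C .
\end{equation}
As $N\le\tau$, it follows that
\[
\|\nabla(p-\psi)\|_{H^1(B_2)}\le\delta:=C_0e^{-N}
\]
for a dimensional constant $C_0\ge1$.

Consider the Lipschitz functions
\[
\chi_1=\log\Bigl(1+\frac{|\nabla p|}{\delta}\Bigr),\quad
\chi_2=\log\Bigl(1+\frac{|\nabla(p-\psi)|}{\delta}\Bigr)
\]
on $B_2$. We have $0\le\chi_1\le CN$ and $|\nabla\chi_1|\le|\nabla^2p|/(\delta+|\nabla p|)$. We also have $0\le\chi_2\le|\nabla(p-\psi)|/\delta$ and $|\nabla\chi_2|\le|\nabla^2(p-\psi)|/\delta$. With Lemma~\ref{lem:energy}, this gives
\begin{equation}\label{eq:chi}
\|\chi_1\|_{H^1(B_2)}\le CN^{3/2},\qquad \|\chi_2\|_{H^1(B_2)}\le1 .
\end{equation}

The two functions coincide outside the support of $\psi$. Take $\zeta\in C_c^\infty(B_2)$ equal to one on $B_1$. Then $\zeta(\chi_1-\chi_2)$ is Lipschitz with compact support in $D\times\R$. The Poincar\'e inequality of $D$, applied on each horizontal slice, yields
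\[
\sqrt\tau\,\|\chi_1-\chi_2\|_{L^2(B_1)}\le\|\nabla(\zeta(\chi_1-\chi_2))\|\le CN^{3/2}.
\]
Since $N\le\kappa\tau$ and $1\le\sqrt\kappa N$, we obtain $\|\chi_1\|_{L^2(B_1)}\le C\sqrt\kappa\,N$. The set where $\chi_1>N/2$ therefore occupies at most a fraction $C\kappa$ of $B_1$. Fix $\kappa$ so that this fraction is at most $\eta_n$.

On the rest of $B_1$ we have $|\nabla p|\le\delta e^{N/2}=C_0e^{-N/2}$. Applying (R) to each component of $\nabla p$ gives $|\nabla p|\le Ce^{-N/4}$ on all of $B_1$. By \eqref{eq:taylor}, the same bound holds for $\nabla h$. This proves the claim with $\theta=\kappa/4$.
\end{proof}

\subsection{Propagation from a thick complement}

We say that $D$ has a \emph{$(\rho,m)$-thick complement} if
\begin{equation}\label{eq:thick}
\Cont^{n-1}\bigl(\overline B(x,\rho)\setminus D\bigr)\ge m\rho^{n-1}\qquad\text{for all }x\in\R^n .
\end{equation}
This condition requires no volume, so slits count.

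\begin{proposition}\label{prop:thick}
An open set with a $(1,m)$-thick complement propagates smallness at every depth, with constants depending only on $n$ and $m$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:ps-normal}, with center $(x_0,0)$. Frostman's lemma~\cite[Thm.~8.8]{mattila} gives a probability measure on $\overline B(x_0,1)\setminus D$ with mass at most $Ca^{n-1}$ on balls of radius $a$. Let $\pi$ be its product with Lebesgue measure on $(-\frac12,\frac12)$. Then $\pi$ is a probability measure on $B_{3/2}$ with mass at most $Ca^n$ on balls of radius $a$, and $\nabla\psi=0$ on its support.

Apply (T) to the components of $\nabla(h-\psi)$, multiplied by a cutoff supported in $B_2$. This gives $\int|\nabla h|\,d\pi\le Ce^{-\tau}$. Hence $|\nabla h|\le Ce^{-\tau}$ on a set $E\subset B_{3/2}$ with $\pi(E)\ge\frac12$. The growth bound on $\pi$ implies $\Cont^n(E)\ge1/C$. Since $|\nabla h|\le C$ on $B_4$, (LM) gives $|\nabla h|\le Ce^{-\theta\tau}$ on $B_1$.
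\end{proof}

\section{Observability, Feedback, and Overshoot Bounds}\label{sec:feedback}

\subsection{Weak observability on the target domain}

Stabilizability corresponds to an observability inequality with a small remainder~\cite{trelat-wang-xu}. The version below involves no boundary term, which keeps its constants free of the boundary's regularity.

\begin{proposition}\label{prop:obs}
Let $D$ propagate smallness at depth $\tau$ with constants $K,\theta$. There is $C_1\ge1$, depending only on $n,K,\theta$, such that for $0<T\le1$ and $\phi\in C_c^\infty([0,T]\times D)$,
\begin{equation}\label{eq:obs}
\|\phi(T)\|\le e^{C_1/T}\bigl(e^{-\theta\tau}\|\phi(0)\|+e^{C_1\tau}\|f\|\bigr),
\end{equation}
where $f=\phi_t-\Delta\phi$ is measured in $L^2((0,T)\times D)$.
\end{proposition}

\begin{proof}
Extend $\phi$ by zero and let $v(t)=e^{t\Delta}\phi(0)$ be the free heat evolution on $\R^n$. The difference $\phi-v$ solves the heat equation with source $f$ and zero initial value, so
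\begin{equation}\label{eq:duhamel}
\|(\phi-v)(T)\|+\|\phi-v\|_{L^2(0,T;H^2(\R^n))}\le C\|f\| .
\end{equation}
Let $\Pop$ be the orthogonal projection of $H^2(\R^n)$ onto the orthogonal complement of $C_c^\infty(D)$. Since $\Pop\phi(t)=0$, we have $\|\Pop v\|_{L^2(0,T;H^2)}\le C\|f\|$. Put $a=\|\phi(0)\|+\|f\|$.

\emph{Step 1: time derivatives.} The $H^2$-valued function $g(t)=\int_T^tv$ is holomorphic for $\operatorname{Re}t>0$. On the disk $|t-T|\le T/2$ we have $\|v(t)\|_{H^2}\le Ca/T$, hence $\|g(t)\|_{H^2}\le Ca$. On the radius $[T/2,T]$ of that disk, $\|\Pop g(t)\|_{H^2}\le C\|f\|$.

Apply the two-constants theorem to the subharmonic function $\log\|\Pop g\|_{H^2}$ in the slit disk. For an absolute constant $\alpha\in(0,1)$ and $|t-T|\le T/4$, it gives
\[
\|\Pop g(t)\|_{H^2}\le Cb,\qquad b:=\|f\|^\alpha a^{1-\alpha}.
\]
By Cauchy's estimates, $v_j=\partial_t^jv(T)=\Delta^jv(T)$ satisfies
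\begin{equation}\label{eq:cauchy}
\begin{aligned}
\|v_j\|_{H^2}&\le Ca\,(j+1)!\,(4/T)^{j+1},\\
\|\Pop v_j\|_{H^2}&\le Cb\,(j+1)!\,(4/T)^{j+1}.
\end{aligned}
\end{equation}

\emph{Step 2: harmonic lifting.} Define
\[
h(x,s)=\sum_{j\ge0}\frac{(-1)^js^{2j+1}}{(2j+1)!}\,v_j(x).
\]
Since $(j+1)!/(2j+1)!\le1/j!$, the series is entire in $s$ with values in $H^2(\R^n)$. Its norm is at most $Ca|s|T^{-1}e^{4|s|^2/T}$, and the same bound holds for $\Pop h$ with $b$ in place of $a$. Cauchy's estimates in $s$ then give, on the strip $\Sigma=\R^n\times(-8,8)$,
\begin{equation}\label{eq:lift}
\|h\|_{H^2(\Sigma)}\le e^{C/T}a,\qquad\|\Pop h\|_{H^2(\Sigma)}\le e^{C/T}b .
\end{equation}
Termwise differentiation shows that $h$ is harmonic and that $\partial_sh(\cdot,0)=v(T)$.

Every coefficient of the series $h-\Pop h$ lies in the $H^2$ closure of $C_c^\infty(D)$. Thus $h-\Pop h$ is a limit in $H^2(\Sigma)$ of restrictions of functions in $C_c^\infty(D\times\R)$. For every center, it follows that $d(h)\le C\|\Pop h\|_{H^2(B_2)}$.

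\emph{Step 3: summation.} Choose a lattice of centers whose balls $B_{1/2}$ cover $\R^n\times\{0\}$. The corresponding balls $B_8$ have bounded overlap. By the mean value property, $|\partial_sh|\le C\|\nabla h\|_{L^2(B_1)}$ on $B_{1/2}$. Square \eqref{eq:ps}, sum over the centers, and use \eqref{eq:lift}:
\[
\|v(T)\|\le e^{C/T}\bigl(e^{-\theta\tau}a+e^\tau b\bigr).
\]
Young's inequality gives $e^\tau b\le e^{-\theta\tau}a+e^{C\tau}\|f\|$. Together with \eqref{eq:duhamel}, this proves \eqref{eq:obs}.
\end{proof}

\subsection{Static feedback by restriction}

Duality turns \eqref{eq:obs} into trajectories on $D$, and their restrictions to $\Om$ have regular boundary values. We assemble these trajectories into a Gramian and use the parametrization $F=YW^{-1}$ from finite-dimensional Lyapunov design~\cite{bernussou}.

\begin{proposition}\label{prop:feedback}
Given $n,K,\theta$, there are $C_*,C\ge1$ with the following property. Let $\mu\ge1$, let $\Om$ be a bounded Lipschitz domain, and let an open set $D\supset\overline\Om$ propagate smallness at depth $C_*\sqrt\mu$ with constants $K,\theta$. Then some static feedback $F$ on $\Om$ has overshoot at most $e^{C\sqrt\mu}$ and satisfies
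\begin{equation}\label{eq:gain}
\|\Hop F\|\le\bigl(1+\lambda_1(\Om)^{-1}\bigr)e^{C\sqrt\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Take $T=\mu^{-1/2}$ and $C_*=(C_1+3)/\theta$. After reversing time, Proposition~\ref{prop:obs} gives
\begin{equation}\label{eq:obs-back}
\|\phi(0)\|\le\gamma\|\phi(T)\|+\Gamma\|\phi_t+\Delta\phi\|
\end{equation}
for $\phi\in C_c^\infty([0,T]\times D)$, with $\gamma=\frac12e^{-2\mu T}$ and $\Gamma=e^{C\sqrt\mu}$. Let $X$ be the span of the eigenfunctions of $-A$ with eigenvalue at most $2\mu$, and let $\Pi$ be the orthogonal projection onto $X$.

\emph{Step 1: trajectories.} For $u_0\in X$, let $z_0\in H^1(\R^n)$ be its extension by zero. By \eqref{eq:obs-back}, the map
\[
\bigl(\gamma\phi(T),\,-\Gamma(\phi_t+\Delta\phi)\bigr)\longmapsto\langle z_0,\phi(0)\rangle
\]
is a well-defined functional of norm at most $\sqrt2\|u_0\|$ on a subspace of $L^2(D)\times L^2((0,T)\times D)$. Its Riesz representative in the closure of that subspace depends linearly on $u_0$. It provides $z_T$ and $z$ with
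\begin{gather}
\|z_T\|\le\sqrt2\,\gamma\|u_0\|,\qquad\|z\|\le\sqrt2\,\Gamma\|u_0\|,\label{eq:z-bounds}\\
\int_0^T\langle z,\phi_t+\Delta\phi\rangle\,dt=\langle z_T,\phi(T)\rangle-\langle z_0,\phi(0)\rangle.\label{eq:z-weak}
\end{gather}

For $t>T$ put $z(t)=e^{(t-T)\Delta}z_T$, with $z_T$ extended by zero. By \eqref{eq:z-weak}, the function equal to $z-e^{t\Delta}z_0$ for $t>0$ and to zero for $t<0$ solves the heat equation in distributions on $\R\times D$. It is therefore smooth. Since $\overline\Om\subset D$, the restriction of $z$ is smooth on $(0,\infty)\times\overline\Om$, belongs to $C([0,\infty);H^1(\Om))$, and starts from $u_0$.

From now on $z$ denotes this restriction, continued to $t<0$ by $z(t)=e^{tA}u_0\in X$. By Green's formula, $z$ and its trace satisfy \eqref{eq:weak} with $\mu=0$ on all of $\R$. Moreover,
\begin{equation}\label{eq:z-L2}
\|z\|_{L^2((-T,2T)\times\Om)}\le e^{C\sqrt\mu}\|u_0\| .
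\end{equation}

\emph{Step 2: averaging in time.} Fix $\omega\in C_c^\infty(0,1)$, nonnegative with integral one. Define $S(t):X\to L^2(\Om)$ by
\[
S(t)u_0=e^{\mu t}\int_0^1\omega(s)\,z(t-sT)\,ds,
\]
and let $V(t)u_0$ be the trace of $S(t)u_0$. Both operators are smooth in $t$, and $(Su_0,Vu_0)$ solves \eqref{eq:weak}. Equivalently,
\begin{equation}\label{eq:S-ode}
\frac{d}{dt}S^*\phi=S^*(A+\mu)\phi+V^*\Bop\phi,\qquad\phi\in\dom A .
\end{equation}
The operator $S(0)=\int_0^1\omega(s)e^{-sTA}ds$ is diagonal on $X$ with entries at least one. The value $S(2T)$ involves only times after $T$, so \eqref{eq:z-bounds} applies to it. Hence
\begin{equation}\label{eq:S-ends}
\|S(0)^*\phi\|\ge\|\Pi\phi\|,\qquad\|S(2T)\|^2\le\tfrac12 .
\end{equation}
Finally, \eqref{eq:z-L2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:S-sup}
\|S(t)\|+\|S'(t)\|\le e^{C\sqrt\mu},\qquad0\le t\le2T .
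\end{equation}

\emph{Step 3: the feedback.} Set $F=YW^{-1}$, where
\[
W=I+4\mu\int_0^{2T}SS^*\,dt,\qquad Y=4\mu\int_0^{2T}VS^*\,dt .
\]
Then $I\le W\le e^{C\sqrt\mu}I$. The operator $Y$ is the integral of a norm-continuous family of finite rank, so $F$ is compact. For $\phi\in\dom A$, equations \eqref{eq:adjoint} and \eqref{eq:S-ode} give
\begin{align*}
\langle W\phi,A_F\phi\rangle
&=\langle W\phi,(A+\mu)\phi\rangle+\langle Y\phi,\Bop\phi\rangle\\
&=\langle\phi,(A+\mu)\phi\rangle+2\mu\int_0^{2T}\frac{d}{dt}\|S^*\phi\|^2dt .
\end{align*}
The first term is at most $\mu\|\phi\|^2-2\mu\|(I-\Pi)\phi\|^2$. By \eqref{eq:S-ends}, the second is at most $\mu\|\phi\|^2-2\mu\|\Pi\phi\|^2$. These two bounds add up to zero. Thus $\langle W\phi,\phi\rangle$ does not increase along $e^{tA_F}$, and
\[
\|(e^{tA_F})^*\|=\|e^{tA_F}\|\le\|W\|^{1/2}\le e^{C\sqrt\mu}.
\]

By \eqref{eq:weak} and the definition of $\Hop$, we have $\Hop V=S-A^{-1}(S'-\mu S)$. Estimate \eqref{eq:gain} now follows from \eqref{eq:S-sup} and $\|W^{-1}\|\le1$.
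\end{proof}

\subsection{Overshoot bounds}

\begin{theorem}[Universal bound]\label{thm:main}
For each $n\ge2$ there is a constant $C_n$ with the following property. Let $\Om\subset\R^n$ be a bounded Lipschitz domain, let $\eps,\lambda,c>0$, and put
\[
M=\exp\Bigl(C_n\,\frac{\lambda+c}{\eps\lambda_1(\Om)}\Bigr).
\]
There is a static feedback $U=Fu$ on $\partial\Om$, with $\|\Hop F\|\le M$, such that the solution of \eqref{eq:plant} satisfies
\[
\|u(t)\|_{L^2(\Om)}\le Me^{-ct}\|u_0\|_{L^2(\Om)}
\]
for all $u_0\in L^2(\Om)$ and $t\ge0$.
\end{theorem}

\begin{proof}
Put $\sigma=\mu/\lambda_1(\Om)$. If $\sigma\le1$, take $F=0$. Otherwise, let $K,\theta$ be the constants of Proposition~\ref{prop:gap}, let $C_*$ be the corresponding constant of Proposition~\ref{prop:feedback}, and set $C'=4^{n+1}C_*$. Choose as unit of length
\begin{equation}\label{eq:effective}
\rho=C'\sqrt\mu/\lambda_1(\Om).
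\end{equation}
This rescaling leaves $\sigma$, the overshoot and $\|\Hop F\|$ unchanged. In the new units,
\[
\sqrt\mu=C'\sigma\ge1,\qquad\lambda_1(\Om)=C'\sqrt\mu\ge1 .
\]
The target domain of Lemma~\ref{lem:collar} has $\lambda_1(D)\ge C_*\sqrt\mu$. By Proposition~\ref{prop:gap}, it propagates smallness at depth $C_*\sqrt\mu$. Proposition~\ref{prop:feedback} then bounds both the overshoot and $\|\Hop F\|$ by $2e^{CC'\sigma}$.
\end{proof}

The length \eqref{eq:effective} takes the place of the radius of a containing ball. It can be arbitrarily small compared with the diameter of $\Om$.

\begin{theorem}[Thick complement]\label{thm:thick}
Let $\Om\subset\R^n$ be a bounded Lipschitz domain with a $(\rho,m)$-thick complement. For every $\mu>0$,
\[
M^*(\Om,\mu)\le\exp\bigl(C(1+\rho\sqrt\mu)\bigr),
\]
where $C$ depends only on $n$ and $m$.
\end{theorem}

\begin{proof}
The map $\Psi$ of Lemma~\ref{lem:collar} sends $\overline B(x,\rho)\setminus\Om$ into $\overline B(\Psi(x),2\rho)\setminus D$, and it reduces $\Cont^{n-1}$ by at most the factor $2^{n-1}$. So $D$ has a $(2\rho,4^{1-n}m)$-thick complement. Rescale so that $2\rho=1$. By Proposition~\ref{prop:thick}, $D$ propagates smallness at every depth. Apply Proposition~\ref{prop:feedback} with $\max\{\mu,1\}$ in place of $\mu$.
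\end{proof}

\emph{Tolerance to errors in the reaction coefficient.} Suppose the true coefficient is $\lambda+\beta(t,x)$ with $|\beta|\le\bar\beta$, and a static feedback with nominal overshoot $M$ is applied. Duhamel's formula and Gronwall's inequality give
\[
\|u(t)\|\le Me^{-(c-M\bar\beta)t}\|u_0\| .
\]
The feedback of Theorem~\ref{thm:main} therefore tolerates every such error with $\bar\beta<c\exp(-C_n\mu/\lambda_1)$.

\section{Output Feedback from the Boundary Flux}\label{sec:output}

Suppose now that only $y=\partial_\nu u$ on $\partial\Om$ is measured. The controller alternates between a measurement phase with zero input and a control phase.

\begin{theorem}[Output feedback]\label{thm:output}
Let $\Om$ be a bounded Lipschitz domain on which a static feedback has overshoot $M$ for the parameter $2\mu$. Then there is a causal, linear, time-periodic law $y\mapsto U$ for which \eqref{eq:plant} satisfies \eqref{eq:decay} with prefactor $5M$, for every $u_0\in L^2(\Om)$. In particular, the overshoot bounds of Theorems~\ref{thm:main} and~\ref{thm:thick} hold for output feedback, with larger constants.
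\end{theorem}

\begin{proof}
Let $F$ be that feedback and let $\Phi(t)$ be its closed-loop semigroup for \eqref{eq:normal}. Then $\|\Phi(t)\|\le Me^{-\mu t}$. Put $t_0=1/\mu$, $t_1=\mu^{-1}\log(8M)$ and $\eta=\frac12e^{-\mu t_1}$.

Apply $U=0$ on $[0,t_0]$. The map $O:u_0\mapsto y$ is bounded into $L^2((t_0/2,t_0)\times\partial\Om)$, and it is injective. Indeed, if $y=0$ on that interval, then $y=0$ for all $t>0$ by analyticity. Each eigencomponent of $u_0$ then has zero flux. Its extension by zero is a compactly supported eigenfunction of $\Delta$ on $\R^n$, and so it vanishes.

Consequently, the self-adjoint operators $(O^*O+\delta)^{-1}O^*O$ converge strongly to $I$ as $\delta\downarrow0$. Since $e^{t_0(A+\mu)}$ is compact, for small $\delta$ the estimate
\[
\hat u=e^{t_0(A+\mu)}(O^*O+\delta)^{-1}O^*y
\]
satisfies $\|\hat u-u(t_0)\|\le\eta\|u_0\|$ for all $u_0$. In particular, $\|\hat u\|\le(e+\frac12)\|u_0\|\le4\|u_0\|$.

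For $0\le t\le t_1$, apply $U(t_0+t)=F\Phi(t)\hat u$. By linearity,
\[
u(t_0+t)=\Phi(t)\hat u+e^{t(A+\mu)}\bigl(u(t_0)-\hat u\bigr),
\]
so $\|u(t_0+t)\|\le(4Me^{-\mu t}+\frac12)\|u_0\|$. The norm stays below $5M\|u_0\|$ during the cycle and is at most $\|u_0\|$ at its end. Repeating the cycle proves \eqref{eq:bounded} with constant $5M$. The law remains periodic in the original variables, because the exponential factor at the start of a cycle multiplies measurement and input alike. For the bound of Theorem~\ref{thm:main} with $\mu\le\lambda_1$, use $U=0$.
\end{proof}

\section{Lower Bounds and Extremal Geometries}\label{sec:lower}

\subsection{The inscribed ball}

The \emph{inradius} $r$ of $\Om$ is the radius of the largest ball contained in it. The following bound adapts the heat-kernel argument of~\cite{miller}.

\begin{proposition}\label{prop:inradius}
Every bounded Lipschitz domain satisfies $M_*(\Om,\mu)\ge C^{-1}e^{r\sqrt\mu/33}$, where $C$ depends only on $n$.
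\end{proposition}

\begin{proof}
Rescale so that $r=1$ and $B(0,1)\subset\Om$. Since $M_*\ge1$, we may assume $\mu\ge1$. Let $T=\mu^{-1/2}$, let $\zeta\in C_c^\infty(B(0,1))$ equal one on $B(0,\frac12)$, and set
\[
\phi(t,x)=\zeta(x)\,\frac{T^{n/4}}{(2T-t)^{n/2}}\exp\Bigl(-\frac{|x|^2}{4(2T-t)}\Bigr)
\]
for $0\le t\le T$. Then $C^{-1}\le\|\phi(t)\|\le C$. The residual $\phi_t+\Delta\phi$ is supported in $|x|\ge\frac12$, where the exponential is at most $e^{-1/(32T)}$. Its norm is therefore at most $Ce^{-1/(33T)}$.

Let $u$ be as in the definition of $M_*$, with $u_0=\phi(0)$. The function $w=e^{-\mu t}u$ solves the heat equation, so
\[
\|\phi(0)\|^2=\langle w(T),\phi(T)\rangle-\int_0^T\langle w,\phi_t+\Delta\phi\rangle\,dt .
\]
Hence $1\le CM(e^{-\sqrt\mu}+e^{-\sqrt\mu/33})$.
\end{proof}

\begin{corollary}[Inradius law]\label{cor:inradius}
Let $\Om\subset\R^n$ be a bounded Lipschitz domain with inradius $r$. Assume that $\Om$ is convex, or that $n=2$ and every bounded component of $\R^2\setminus\Om$ has diameter at least $r$. The second case includes simply connected $\Om$. Then, for all $\mu>0$,
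\[
C^{-1}e^{r\sqrt\mu/33}\le M_*(\Om,\mu)\le M^*(\Om,\mu)\le e^{C(1+r\sqrt\mu)},
\]
where $C$ depends only on $n$.
\end{corollary}

\begin{proof}
Every $x\in\R^n$ lies within distance $r$ of a point $x'\notin\Om$. If $\Om$ is convex, its complement contains a half-ball of radius $r$ centered at $x'$. In the planar case, the $1$-Lipschitz function $|\cdot-x'|$ takes every value in $[0,r/2)$ on the component of $\R^2\setminus\Om$ through $x'$. Hence $\Cont^1(\overline B(x,2r)\setminus\Om)\ge r/2$. In both cases the complement is $(2r,m)$-thick, with $m$ depending only on $n$. Apply Theorem~\ref{thm:thick} and Proposition~\ref{prop:inradius}.
\end{proof}

On simply connected planar domains, $\lambda_1$ is comparable to $r^{-2}$~\cite{hayman}. For large $\mu/\lambda_1$, the optimal exponent on this class is thus of order $\sqrt{\mu/\lambda_1}$.

\subsection{Perforated cubes}

Very small holes can raise $\lambda_1$ appreciably, because their effect is logarithmic in their radius~\cite{rauch-taylor}. We place them where an unstable mode vanishes to second order. They then raise $\lambda_1$ while having almost no authority over that mode.

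\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
For every $n\ge2$, $\mu>0$ and $\sigma\ge23$ there is a bounded Lipschitz domain $\Om\subset\R^n$ with
\[
\frac{\mu}{\lambda_1(\Om)}\le\sigma,\qquad r\sqrt\mu\le4,\qquad M_*(\Om,\mu)\ge C^{-1}e^{\sigma/9},
\]
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
By scaling, take $\mu=3$. Let $k=\lfloor e^{\sigma/9}/3\rfloor\ge4$ and $a=\pi(k+\frac12)$. Write $\ell(x)$ for the distance from $(x_1,x_2)$ to the lattice $\pi\mathbb Z^2$, and set
\[
\Om=\{x\in(-a,a)^n:\ \ell(x)>1/k\}.
\]
This is a bounded Lipschitz domain with $r\le\pi/\sqrt2$, so $r\sqrt3<4$.

\emph{The first eigenvalue.} The square $(-a,a)^2$ is tiled by cells of side $\pi$ centered at lattice points. Let $g$ be smooth on a cell and vanish on its central disk of radius $1/k$. Each ray from the center has length $L\le\pi/\sqrt2<3$ within the cell. Along the ray, the Cauchy--Schwarz inequality gives
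\[
|g(s)|^2\le\log(3k)\int_0^{L}|g'(\xi)|^2\,\xi\,d\xi,\qquad0\le s\le L .
\]
Multiply by $s$, integrate in $s$ and in the angle, and use $L^2/2<3$. This yields $\int g^2\le3\log(3k)\int|\nabla g|^2$ on the cell. Summing over cells and integrating in $x_3,\dots,x_n$, we obtain
\[
\mu/\lambda_1(\Om)\le9\log(3k)\le\sigma .
\]

\emph{An almost uncontrollable mode.} The function $q=\sin x_1\sin x_2$ satisfies $(\Delta+2)q=0$, $|q|\le\ell^2$ and $|\nabla q|\le\ell$. Let $\vartheta$ be a fixed smooth function that equals zero on $(-\infty,2]$ and one on $[3,\infty)$. Let $\zeta\in C_c^\infty((-1,1)^n)$ equal one on $(-\frac12,\frac12)^n$. Define
\[
q_k=\vartheta(k\ell)\,q,\qquad\phi(x)=\zeta(x/a)\,q_k(x).
\]
Then $\phi\in C_c^\infty(\Om)$ and $\|\phi\|^2\ge a^n/C$.

The second-order zeros of $q$ compensate for the derivatives of $\vartheta(k\ell)$. Hence $q_k$, $\nabla q_k$ and $(\Delta+2)q_k$ are bounded independently of $k$. The last function is supported in $\{\ell\le3/k\}$, which occupies a fraction at most $C/k^2$ of the cube. The terms containing derivatives of $\zeta(x/a)$ are bounded pointwise by $C/k$. Therefore
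\begin{equation}\label{eq:quasimode}
\|(\Delta+2)\phi\|\le Ck^{-1}\|\phi\| .
\end{equation}

\emph{The overshoot.} Let $u$ be as in the definition of $M_*$, with $u_0=\phi$. The bounded function $b(t)=\langle u(t),\phi\rangle$ satisfies $b'=b+\langle u,(\Delta+2)\phi\rangle$. Consequently,
\[
\|\phi\|^2=b(0)=-\int_0^\infty e^{-t}\langle u,(\Delta+2)\phi\rangle\,dt\le\frac{CM}{k}\|\phi\|^2 .
\]
Thus $M\ge k/C$, and the claim follows from $k\ge e^{\sigma/9}/6$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} together determine the worst case over all bounded Lipschitz domains in $\R^n$. For $\sigma\ge23$,
\begin{equation}\label{eq:minimax}
\frac{\sigma}{9}-C\ \le\ \sup_{\mu/\lambda_1(\Om)\le\sigma}\log M^*(\Om,\mu)\ \le\ C_n\sigma,
\end{equation}
and the same holds for $M_*$. Letting $\sigma\to\infty$ in Theorem~\ref{thm:sharp} also shows that no function of $r\sqrt\mu$ bounds the overshoot on all Lipschitz domains.

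\section{Conclusions}\label{sec:conclusions}

For constant-coefficient reaction-diffusion equations with Dirichlet actuation on the whole boundary of a bounded Lipschitz domain, the optimal overshoot is bounded in terms of the dimension and the single ratio $\mu/\lambda_1$. By \eqref{eq:minimax}, its logarithm grows linearly with that ratio in the worst case. On convex domains and simply connected planar domains, it grows like the inradius times $\sqrt\mu$. Static state feedback and periodic output feedback attain both orders, and no controller improves on them. In particular, the radius of a containing ball is not an intrinsic limitation.

Several questions remain. We have not found closed-form gains that attain these bounds, and we have not optimized the constants. The B\'ezout count relies on harmonic polynomials, so it does not cover general spatially varying coefficients. Neumann actuation, uncontrolled walls, and uniform bounds on the sensitivity to measurement noise are not treated.

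\end{document}
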